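# Exponential Worst-Case Stretch of Orthant Yao-Graphs: $\ell_1$ from Dimension Three and Every Finite $\ell_p$ from Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joining every point of a planar set to its $\ell_1$ nearest neighbor in each quadrant gives a geometric spanner, and a range tree finds these neighbors. We show that the same rule on the orthants of $\mathbb R^d$ has worst-case stretch factor $2^{\Theta(n)}$ on $n$ points in general position, for every fixed $d\ge3$. For fixed $d\ge4$, this holds for every fixed $\ell_p$ norm with $1\le p<\infty$, including the Euclidean norm. In all these cases, keeping $r$ neighbors per orthant gives $2^{\Theta(n/r)}$ once $n/r$ exceeds a constant.

## 1. Introduction

Take a graph on a finite subset of $\mathbb R^d$ and weight its edges by their Euclidean lengths. Its stretch factor is the largest ratio between the graph distance and the Euclidean distance of two vertices. A rule for choosing edges gives a spanner if this ratio is bounded independently of the input.

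Aghamolaei and Ghodsi [1] study Yao-graphs in the massively parallel computation (MPC) model. They define a sparsified range tree for points in $\mathbb R^d$. In the plane, they use it to find the $\ell_1$ nearest neighbor of every point in each quadrant. This gives a Yao-graph with four cones, which they then generalize to more cones. The four-cone graph is also known as $\Theta_4$, and its stretch factor is at most $17$ [5].

In $\mathbb R^d$, the corresponding queries ask for a nearest neighbor in each of the $2^d$ orthants. If their answers formed a spanner, a single range tree would suffice to build one in any fixed dimension. We show that this extension, which [1] does not claim, already fails in dimension three.

We prove the following for fixed $d$ and $p$ and for points in general position.

- If $d=3$ and $p=1$, or if $d\ge4$ and $1\le p<\infty$, then joining each point to its $r$ nearest $\ell_p$ neighbors in every orthant has worst-case stretch $2^{\Theta(n/r)}$, provided $n/r$ exceeds a constant. Guaranteeing constant stretch in this way takes $\Omega(n^2)$ edges.
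- If $d=3$ and $1<p<2$, the worst-case stretch is $\Omega((n/r)^{1/3})$.
- If $d\ge3$, $1\le p\le\infty$ and $\alpha>1$, then suitably chosen $\alpha$-approximate nearest neighbors give unbounded stretch.

Table 1 compares these bounds with the planar ones. For exact neighbors, we do not decide whether the stretch is bounded when $p=\infty$, or when $d=3$ and $p\ge2$.

| Dimension | Nearest neighbor in | Worst-case stretch | References |
|---|---|---|---|
| $2$ | $\ell_1$ | between $7$ and $17$ | [2, 5] |
| $2$ | $\ell_2$ or $\ell_\infty$ | $O(1)$ | [4] |
| $3$ | $\ell_1$ | $2^{\Theta(n)}$ | Theorem 2 |
| $3$ | $\ell_p$, $1<p<2$ | $\Omega(n^{1/3})$ | Theorem 1 |
| $\ge4$ | $\ell_p$, $1\le p<\infty$ | $2^{\Theta(n)}$ | Theorem 2 |
| $\ge3$ | $\ell_\infty$ | $O(n)$ | Lemma 1 |

*Table 1: Yao-graphs with one neighbor per orthant.*

## 2. Preliminaries

### 2.1 Orthant Queries for $\ell_p$ Nearest Neighbors

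We write $|x|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. For $\sigma\in\{-1,1\}^d$, let
$$C_\sigma=\{x\in\mathbb R^d:\sigma_ix_i\ge0\text{ for all }i\}$$
be the closed orthant with signs $\sigma$. A finite set $P$ is in *general position* if no two of its points agree in a coordinate, and no point has the same $\ell_p$ distance to two others. All our point sets have this property, so the results do not depend on conventions for ties or orthant boundaries.

For each $\sigma$, a point $u\in P$ *selects* the $r$ points of $(P\setminus\{u\})\cap(u+C_\sigma)$ nearest to it in $\ell_p$, or all of them if there are fewer than $r$. The undirected graph $Y_{p,r}(P)$ joins two points when at least one selects the other.

In an *$\alpha$-approximate orthant graph*, each point instead selects one point from every nonempty orthant, at $\ell_p$ distance at most $\alpha$ times the minimum in that orthant.

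### 2.2 Yao-Graph with Narrow and Wide Cones

Yao [11] introduced these graphs for general families of cones. If all cones have angular diameter at most $\theta<\pi/3$, Euclidean nearest neighbors give stretch at most $1/(1-2\sin(\theta/2))$ in every dimension (see [10] and [8, Lemma 9]). Orthants are too wide for that argument, and the bounds for quadrants [2, 4, 5] have separate planar proofs.

The closest negative results are also planar. The stretch is unbounded for Yao-graphs with three cones [7], for two adjacent quadrants [9], for continuous Yao-graphs with half-planes [3], and for ordered $\Theta$-graphs with three to six cones [6]. Like several of these examples, ours keep two groups of points apart in the graph until they meet far away. We are not aware of a published superconstant lower bound for orthants in dimension three or more.

### 2.3 An Upper Bound

The next lemma is a quantitative form of the usual connectivity argument, which follows edges that increase one coordinate (compare [9]). The fact that a step toward a target cannot increase the $\ell_\infty$ distance to it is familiar from the planar analyses [4, 5].

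**Lemma 1.** *For $n$ points in general position, $Y_{p,r}(P)$ has stretch at most $\sqrt d\,2^{2n/r+1}$. For $p=\infty$, it has stretch at most $\sqrt d\,(2n/r+1)$.*

*Proof.* Sort $P$ by the first coordinate. Given two distinct points, call the earlier one $u$ and the later one $v$. If $u$ selects $v$, use that edge and stop.

Otherwise, $u$ selects $r$ points in the orthant containing $v$. All are closer to $u$ than $v$ is, and all come after $u$. Let $u'$ be the last of them. Use the edge $uu'$ and repeat with the pair $\{u',v\}$.

Each repetition increases the sum of the two positions by at least $r$, so there are at most $2n/r$ repetitions. Each at most doubles the $\ell_p$ distance of the pair. The edges used therefore form a walk whose $\ell_p$ length is at most $2^{2n/r+1}$ times the initial distance.

For $p=\infty$, the vectors $u'-u$ and $v-u$ have the same signs, and all their entries have absolute value at most $\|v-u\|_\infty$. So the distance of the pair does not increase. In both cases, converting to Euclidean lengths costs a factor of at most $d^{|1/2-1/p|}\le\sqrt d$. ∎

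## 3. Yao-Graph on the Orthants of $\mathbb R^d$

To see the idea, color $(2\mathbb Z)^3$ red and $(2\mathbb Z+1)^3$ blue. Every closed orthant at a point contains another point of its own color at $\ell_1$ distance $2$, while the other color is at distance $3$. However, the neighbors of the same color lie on orthant boundaries, and a perturbation can move them out.

We first remove this degeneracy by replacing each point with a small cluster. We then let the grid spacing grow with the distance from the origin, which makes the stretch exponential.

### 3.1 Shielded Frames

Fix $d\ge3$, $1\le p\le\infty$ and $\alpha\ge1$. All applications except Theorem 3 use $\alpha=1$.

A *frame* is a finite set $F\subset\mathbb R^d$ of *sites*. Each site $a$ is red or blue and has an integer *rank* $h(a)$. Frames need not be in general position.

A site $a'$ *shields* $a$ in $\sigma$ if it has the color of $a$, lies in $a+C_\sigma$, and satisfies
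$$\|a'-a\|_p<\alpha\|b-a\|_p\tag{1}$$
for every site $b\in a+C_\sigma$ of the other color. The site $a$ is *safe* if, for every $\sigma$, at least one of the following holds.

- **(S1)** Some site $a'$ with $h(a')>h(a)$ shields $a$ in $\sigma$.
- **(S2)** For every coordinate $i$, some site $a'$ with $a'_i\ne a_i$ and $h(a')\ge h(a)-3$ shields $a$ in $\sigma$.

**Lemma 2.** *There is a constant $c_d$ such that the following holds for every frame $F$, every $r\ge1$ and every $n\ge c_dr|F|$. There is a set $P$ of $n$ points in general position, partitioned into nonempty clusters $P_a$ for $a\in F$, with these properties.*

1. *The points of $P_a$ have the color of $a$ and lie within Euclidean distance $1/2$ of $a$.*
2. *If $a$ is safe and $u\in P_a$, then every orthant $u+C_\sigma$ contains $r$ points $w\ne u$ of the color of $u$ such that $\|w-u\|_p<\alpha\|v-u\|_p$ for all $v\in P\cap(u+C_\sigma)$ of the other color.*

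*Proof.* Define $\kappa>1$ by $\kappa^{-4}=\sqrt{1-1/d}$, and put $\beta=(1-1/\kappa)/\sqrt d$. Let $B_a$ be the open Euclidean ball with center $a$ and radius $\rho_a=\rho\kappa^{h(a)}$. Since $F$ is finite, we can choose $\rho>0$ so small that $\varepsilon=\max_a\rho_a$ satisfies the following conditions.

- (a) $\varepsilon\le1/2$.
- (b) Every nonzero difference $|a_i-b_i|$ between two sites exceeds $2\varepsilon$.
- (c) Every valid inequality of the form (1) remains valid when each of its three sites moves by at most $\varepsilon$.

The *cells* of $a$ are the open cubes of the grid $a+(\beta\rho_a/2)\mathbb Z^d$ that lie in $B_a$. Their number $c_d$ is positive and depends only on $d$. Form $P_a$ by choosing $r$ independent uniform points in each cell of $a$. Add further random points to one cell until there are $n$ in total. The result is in general position with probability one, and property 1 holds.

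For property 2, let $a$ be safe, let $u=a+z\in P_a$, and fix $\sigma$. We find a site $a'$ shielding $a$ in $\sigma$, and a location $x$, such that
$$x\in u+C_\sigma\qquad\text{and}\qquad|x-a'|\le\rho_{a'}/\kappa.\tag{2}$$

If (S1) holds, take the site $a'$ it provides and put $x=a'+z$. Then $x-u=a'-a\in C_\sigma$ and $|z|<\rho_a\le\rho_{a'}/\kappa$.

If (S2) holds, choose $i$ with $|z_i|$ largest. Take the site $a'$ provided for this $i$ and put $x=a'+z-z_ie_i$. By (b), $|a'_i-a_i|>|z_i|$, so $x-u=(a'-a)-z_ie_i$ lies in $C_\sigma$. Moreover,
$$|x-a'|=|z-z_ie_i|\le\sqrt{1-1/d}\;|z|<\kappa^{-4}\rho_a\le\rho_{a'}/\kappa.$$
This proves (2).

By (2), the open cube $x+\{y:0<\sigma_jy_j<\beta\rho_{a'}\text{ for all }j\}$ lies in $B_{a'}$ and in the interior of $u+C_\sigma$. Its side is twice the grid spacing, so it contains a cell of $a'$. Hence it contains $r$ points $w$ of $P_{a'}$.

Finally, let $v\in P_b\cap(u+C_\sigma)$ have the other color. Then $\sigma_j(b_j-a_j)>-2\varepsilon$ for every $j$, so (b) gives $b\in a+C_\sigma$. Thus (1) holds for $a,a',b$, and (c) gives $\|w-u\|_p<\alpha\|v-u\|_p$. ∎

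We say that a frame *has radius $R$* if the origin is a red site, some blue site lies in $[-1,1]^d$, and every site $a$ with $\|a\|_\infty<R$ is safe.

**Lemma 3.** *Let $F$ have radius $R$, and let $P$ be given by Lemma 2. If $\alpha=1$, then $Y_{p,r}(P)$ has stretch at least $(R-1)/(\sqrt d+1)$. If $\alpha>1$, then some $\alpha$-approximate orthant graph on $P$ has at least this stretch.*

*Proof.* If $\alpha=1$, property 2 shows that points in clusters of safe sites select only points of their own color. If $\alpha>1$, let these points select the nearest point of their own color in each orthant, which property 2 permits. Let all other points select exact nearest neighbors.

Take a red point $u$ in the cluster of the origin, and a blue point $v$ in the cluster of a site in $[-1,1]^d$. Then $|u-v|\le\sqrt d+1$. Every path from $u$ to $v$ contains an edge between the two colors. An endpoint that selected this edge belongs to the cluster of an unsafe site, so its distance from $u$ is at least $R-1$. ∎

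### 3.2 A Periodic Frame in Three Dimensions

Our first frame places each blue layer slightly above a red layer. The ranks handle the orthants in which the other color is close.

**Theorem 1.** *Let $d=3$ and $1\le p<2$. Whenever $n/r$ is sufficiently large, there is a set $P$ of $n$ points in general position for which $Y_{p,r}(P)$ has stretch $\Omega((n/r)^{1/3})$.*

*Proof.* Since $2^p-2<2$, we can choose $\lambda>1$ and then $0<\xi<1$ so that
$$\lambda^p<2\qquad\text{and}\qquad2^p<2+(\lambda-\xi)^p.$$
In particular, $\lambda<2$. For integers $i,j,k$, take a red site $(2i,2j,\lambda k)$ of rank $k$ and a blue site $(2i+1,2j+1,\lambda k+\xi)$ of rank $-k$. Keep the $O(R^3)$ sites in $[-R-2,R+2]^3$, where $R\ge1$.

Let $a$ be red with $\|a\|_\infty<R$. Every blue site differs from $a$ by at least $1$ in each of the first two coordinates.

If $\sigma_3=1$, all blue sites in $a+C_\sigma$ are at distance at least $2^{1/p}>\lambda$. So $a+\lambda e_3$ shields $a$, and (S1) holds.

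If $\sigma_3=-1$, every blue site in $a+C_\sigma$ also differs from $a$ by at least $\lambda-\xi$ in the third coordinate. Its distance therefore exceeds $2$. So $a+2\sigma_1e_1$, $a+2\sigma_2e_2$ and $a-\lambda e_3$ all shield $a$. Their ranks are at least $h(a)-1$, and (S2) holds.

The reflection $x\mapsto(1,1,\xi)-x$ exchanges the colors of the infinite configuration and preserves ranks. All shields used are within distance $2$, so blue sites with $\|a\|_\infty<R$ are safe as well. The frame has radius $R$. Apply Lemma 3 with $R=\Theta((n/r)^{1/3})$. ∎

### 3.3 A Frame of Exponential Radius

In this subsection, either $d=3$ and $p=1$, or $d\ge4$ and $1\le p<\infty$. We build a frame with $O(N)$ sites and radius $2^{\Omega(N)}$. It consists of product grids in overlapping shells, where consecutive grids differ in only one coordinate.

Choose $\mu>1$ so close to $1$ that $L<D$, where
$$(L,D)=\begin{cases}\bigl(2\mu,\ 2+\tfrac1{20}\bigr)&\text{if }d=3,\\[2pt]\bigl(\mu,\ (1+20^{-p})^{1/p}\bigr)&\text{if }d\ge4.\end{cases}$$
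In both cases $\mu<1.05$ and $D<3$. In units of the local grid spacing, shields will be within distance $L$, and the other color will be at distance at least $D$.

#### 3.3.1 Changing the Spacing of a Grid

A *pattern* is a discrete subset of $\mathbb R$, unbounded in both directions, whose elements are alternately red and blue. Its *gaps* are the distances between consecutive elements. Let $U_j$ be the pattern $\mu^j\mathbb Z$ in which the even multiples of $\mu^j$ are red.

Opposite colors of $U_j$ and $U_{j+1}$ can be arbitrarily close, so we pass between them through a third pattern.

**Lemma 4.** *There is a pattern $V$ whose gaps lie in $[1/4,3/4]$ and whose elements are at distance at least $1/20$ from $\mathbb Z\cup\mu\mathbb Z$.*

*Proof.* For each integer $i$, consider the interval $[i/2,\,i/2+1/4]$. At most one element of $\mathbb Z$ and one of $\mu\mathbb Z$ are within $1/20$ of it. Together they forbid a subset of length at most $1/5<1/4$. Choose an allowed element of the interval and color it by the parity of $i$. ∎

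Put $V_j=\mu^jV$. We define *stages* $k=0,1,2,\dots$, each a tuple $(T_1^k,\dots,T_d^k)$ of patterns. Stage $2dj$ is $(U_j,\dots,U_j)$. The next $2d$ stages arise by treating the coordinates in order. In each coordinate, one step replaces $U_j$ by $V_j$, and the next replaces $V_j$ by $U_{j+1}$.

Put $s_k=\mu^{\lfloor k/(2d)\rfloor}$. Stages $k$ and $k+1$ have the following properties.

- **(P1)** They differ in exactly one coordinate $i_k$, and their patterns in that coordinate are disjoint.
- **(P2)** All gaps in both stages lie in $[s_k/4,\,\mu s_k]$.
- **(P3)** A red and a blue element of $T_i^k\cup T_i^{k+1}$ are at distance at least $s_k$ if $i\ne i_k$, and at least $s_k/20$ if $i=i_k$.

Indeed, with $j=\lfloor k/(2d)\rfloor$, every unchanged pattern is $U_j$ or $U_{j+1}$. In coordinate $i_k$, one pattern is $V_j$ and the other is $U_j$ or $U_{j+1}$.

A *hub* of stage $k$ is a point of $T_1^k\times\dots\times T_d^k$ whose coordinates all have the same color. It receives that color.

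When $d\ge4$, we also use *links*. A link is a point of this product in which exactly one coordinate differs in color from the other $d-1$. It receives the majority color. Its two *ends* are the hubs obtained by moving the exceptional coordinate to the previous and to the next element of its pattern. Both ends have the color of the link.

#### 3.3.2 Placing the Stages in Shells

Let $\gamma=\mu^{1/(2d)}$, so that $s_k\le\gamma^k<\mu s_k$. For a constant $K\ge1$, define the *depth* $\delta(x)\ge0$ by
$$\gamma^{\delta(x)}=\max\{1,\|x\|_\infty/K\}.$$
If $\|y-x\|_\infty\le3\gamma^{\delta(x)+1}$, then $\gamma^{\delta(y)-\delta(x)}$ lies in $[1-3\gamma/K,\,1+3\gamma/K]$. We can therefore fix $K$, depending only on $d$ and $p$, so that
$$\|y-x\|_\infty\le3\gamma^{\delta(x)+1}\quad\Longrightarrow\quad|\delta(y)-\delta(x)|\le0.05.\tag{3}$$

> **Algorithm 1: A Frame of Exponential Radius**
>
> **Input:** An integer $N\ge1$
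>
> **Output:** A frame $F_N$
>
> 1. **For** $k=0,\dots,N$:
>    - Keep each hub $a$ of stage $k$ with $|\delta(a)-k|\le0.7$. Call it *inner* and give it rank $3$.
>    - Keep each hub $a$ of stage $k$ with $0.7<|\delta(a)-k|\le0.8$. Call it *outer* and give it rank $1$.
>    - If $d\ge4$, keep each link of stage $k$ whose two ends were kept. Give it rank $2$ if both ends are inner, and rank $0$ otherwise.
> 2. **Return** the set of all kept hubs and links.

**Lemma 5.** *The frame $F_N$ has $O(N)$ sites. Let $a$ be a site, and put $m=\lfloor\delta(a)\rfloor$. Then $a$ has stage $m$ or $m+1$, and every site of the other color is at $\ell_p$ distance at least $Ds_m$ from $a$.*

*Proof.* Let $x$ be an end of a kept link of stage $k$. The distance from $x$ to the link is at most $\mu s_k\le3\gamma^{\delta(x)+1}$. By (3), every site $b$ of stage $k$, whether a hub or a link, thus satisfies
$$|\delta(b)-k|\le0.85.\tag{4}$$
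Hence $\|b\|_\infty\le K\gamma^{k+1}$. The gaps of stage $k$ are at least $\gamma^k/(4\mu)$, so the stage contributes at most $(8K\gamma\mu+1)^d$ sites. This proves the size bound.

Now suppose $\|b-a\|_p\le3s_m$. Since $s_m\le\gamma^{\delta(a)}$, (3) and (4) show that the stage of $b$ is within $0.9$ of $\delta(a)$. It is therefore $m$ or $m+1$. This applies in particular to $b=a$. Together with (P1), it also shows that no location is kept in two different stages, so colors and ranks are well defined.

Let $b$ have the other color. Since $D<3$, we may assume $\|b-a\|_p\le3s_m$, and then (P3) applies with $k=m$.

If $d=3$, both sites are hubs and their colors differ in all three coordinates. Thus $\|b-a\|_1\ge(2+1/20)s_m$.

If $d\ge4$, each site has at most one exceptional coordinate. Their colors therefore differ in at least $d-2\ge2$ coordinates, at most one of which is $i_m$. Thus $\|b-a\|_p\ge(1+20^{-p})^{1/p}s_m$. ∎

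**Lemma 6.** *The frame $F_N$ has radius $K\gamma^N$.*

*Proof.* The origin is a red hub of stage $0$, and $(1,\dots,1)$ is a blue one. Both have depth $0$ and are kept.

Let $a$ be a site of stage $k$ with $\|a\|_\infty<K\gamma^N$. Put $m=\lfloor\delta(a)\rfloor$ and $s=s_m$. Then $m+1\le N$, so Algorithm 1 processes both stages $m$ and $m+1$. We use three facts.

- By Lemma 5, $k\in\{m,m+1\}$. Since $L<D$, every site of the color of $a$ that lies in $a+C_\sigma$ within distance $Ls$ shields $a$ in $\sigma$.
- By (P2), all gaps of stages $m$ and $m+1$ are at most $\mu s$.
- By (3), every point within distance $2\mu s$ of $a$ has depth within $0.05$ of $\delta(a)$.

*Case 1: $a$ is a link.* Its ends have higher rank and are within distance $\mu s=Ls$. They lie on opposite sides of $a$ on an axis-parallel line, so every closed orthant at $a$ contains one of them. Thus (S1) holds.

*Case 2: $a$ is an inner hub.* Fix $\sigma$ and $i$. On the ray from $a$ in direction $\sigma_ie_i$, the next hub of stage $k$ has the color of $a$ and is within distance $2\mu s$. Its depth is within $0.75$ of $k$, so it is kept.

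If $d=3$, this hub shields $a$. If $d\ge4$, the link between the two hubs is kept and is within distance $\mu s$, so it shields $a$. In either case the shield differs from $a$ in coordinate $i$. All ranks lie in $\{0,1,2,3\}$, so (S2) holds.

*Case 3: $a$ is an outer hub.* Let $k'$ be the element of $\{m,m+1\}$ other than $k$. Then
$$|\delta(a)-k'|=1-|\delta(a)-k|<0.3.$$
Consider the line through $a$ parallel to $e_{i_m}$. By (P1), its $d-1$ constant coordinates belong to the patterns of stage $k'$ and have the color of $a$. So each element of $T_{i_m}^{k'}$ with the color of $a$ gives a hub of stage $k'$ on this line. Every such hub within distance $2\mu s$ of $a$ has depth within $0.35$ of $k'$, and is therefore inner.

Every closed orthant at $a$ contains one of the two rays of this line. If $d=3$, that ray contains an inner hub of the color of $a$ within distance $2\mu s=Ls$.

If $d\ge4$, the first element of $T_{i_m}^{k'}$ along the ray gives a hub or a link of the color of $a$ within distance $\mu s=Ls$. If it is a hub, it is inner. If it is a link, both its ends are within $2\mu s$ of $a$ and are inner, so it is kept with rank $2$.

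In every case we have found a shield of rank greater than $1=h(a)$. Thus (S1) holds. ∎

**Theorem 2.** *Let $d=3$ and $p=1$, or let $d\ge4$ and $1\le p<\infty$. There are constants $c,C>0$, depending only on $d$ and $p$, such that the following holds for all $r\ge1$ and $n\ge Cr$. The worst-case stretch of $Y_{p,r}(P)$, over sets $P$ of $n$ points in general position in $\mathbb R^d$, lies between*
$$2^{cn/r}\qquad\text{and}\qquad\sqrt d\;2^{2n/r+1}.$$

*Proof.* The upper bound is Lemma 1. By Lemma 5, $|F_N|\le AN$ for a constant $A=A(d,p)$. Take $N=\lfloor n/(c_dAr)\rfloor$. Lemmas 3 and 6 give a set of $n$ points with stretch at least
$$\frac{K\gamma^N-1}{\sqrt d+1}.$$
Since $\gamma>1$, this is at least $2^{cn/r}$ for a suitable $c>0$ once $n/r$ is large enough. ∎

For these $d$ and $p$, guaranteeing stretch $t$ on all inputs therefore requires $r=\Omega(n/\log(2t))$. Every point selects at least $\min\{r,n-1\}$ others, so for constant $t$ the graph has $\Omega(n^2)$ edges. Theorem 2 and Lemma 1 also show that, for $d\ge4$, the worst-case stretch of $Y_{p,1}$ is exponential exactly when $p<\infty$.

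### 3.4 Approximate Nearest Neighbors

In the cases left undecided above, any guarantee of bounded stretch would have to rely on the neighbors being exact.

**Theorem 3.** *Fix $d\ge3$, $1\le p\le\infty$ and $\alpha>1$. For all large $n$, some $\alpha$-approximate orthant graph on $n$ points in general position has stretch $\Omega(n^{1/3})$ if $d=3$, and $2^{\Omega(n)}$ if $d\ge4$.*

*Proof.* For $d\ge4$ and $p<\infty$, use Theorem 2.

For $d\ge4$ and $p=\infty$, choose a finite $q\ge1$ with $d^{1/q}\le\alpha$. Since $\|x\|_\infty\le\|x\|_q\le\alpha\|x\|_\infty$, a shield for $\ell_q$ with factor $1$ is a shield for $\ell_\infty$ with factor $\alpha$. Apply Lemma 3 to the frame $F_N$ built for $\ell_q$, with $r=1$ and $N=\Theta(n)$.

For $d=3$, take the sites $\mathbb Z^3\cap[-R-1,R+1]^3$. Color a site red if it has at most one odd coordinate, and blue otherwise. Give it rank $1$ if its three coordinates have the same parity, and rank $0$ otherwise.

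Distinct sites are at distance at least $1$. As $\alpha>1$, an axis neighbor of the same color is a shield in every orthant that contains it. Now let $\|a\|_\infty<R$. If $a$ has rank $1$, all six of its axis neighbors have its color, so (S2) holds. If $a$ has rank $0$, its two neighbors along the coordinate of exceptional parity have its color and rank $1$, so (S1) holds.

The frame has radius $R$ and $O(R^3)$ sites. Apply Lemma 3 with $r=1$ and $R=\Theta(n^{1/3})$. ∎
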